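\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normF}[1]{\lVert #1\rVert_F}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Range}{Im}
\DeclareMathOperator{\rk}{rank}

\title[A short proof by strict descent]{On the minima of the linear neural network: a short proof by strict descent}
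\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a linear neural network with quadratic loss, a critical point that is not a
global minimizer is a saddle point, and a decreasing path leads from it to a
global minimizer. This is the main theorem of a recent article by Lejay, Lenotre
\& Toubra. The present article gives a short, self-contained proof of a stronger
statement: whatever the data, the depth and the widths, a \emph{strictly}
decreasing path leads from \emph{every} non-optimal point to a global minimizer.
The proof rests on two explicit formulas. The first raises the rank of the
product of the weights, and the second reaches the minimum once this rank is
maximal. No critical point has to be identified.
\end{abstract}

\maketitle

\section*{Introduction}

The quadratic loss of a linear neural network is not convex, and yet all its
local minima are global. Baldi \& Hornik~\cite{Baldi} proved this for two layers
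and Kawaguchi~\cite{Kawaguchi} for any depth, under conditions on the data that
Lu \& Kawaguchi~\cite{Lu} later weakened. Laurent \& von Brecht~\cite{Laurent}
found a short argument for networks without a bottleneck. Recently, Lejay,
Lenotre \& Toubra~\cite[Theorem~3]{Lejay} stated a global form of the result, for
an input matrix of full column rank: a critical point that is not a global
minimizer is a saddle point, joined to a global minimizer by a decreasing path.
Their approach passes through fixed-rank manifolds, a set called the critical
thalweg, and a classification of critical projectors.

The shortest route to this statement that could be found in the earlier
literature combines two separate theorems, both valid for arbitrary data. The
first, due to Zhang~\cite[Corollary~1]{Zhang}, excludes spurious local minima. Its
proof uses the theorem of~\cite{Laurent}, an inductive perturbation argument, and
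the analysis of two-layer critical points by Zhou \& Liang~\cite{Zhou}; Trager
\textit{et al.}~\cite{Trager} give a geometric counterpart based on determinantal
varieties. The second, due to Venturi \textit{et al.}~\cite[Theorem~11]{Venturi},
provides a non-increasing path to a global minimizer. The second theorem does not
give the first, because the loss may be constant along the beginning of the path.
As noted in~\cite{Venturi}, a strictly decreasing path would give both.

The present article constructs such a path directly (see Theorem~\ref{thm:main}).
The whole argument is carried by the two identities~\eqref{eq:arc}
and~\eqref{eq:rotation}, and its most advanced tool is the singular value
decomposition. It uses none of the results above, nor the Eckart--Young theorem.
Neither the gradient nor the Hessian of the loss is computed, and repeated or
vanishing singular values need no separate treatment.

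Several ingredients are borrowed. Perturbing the layers along kernel vectors of
partial products is an idea of Laurent \& von Brecht~\cite{Laurent}, which
Zhang~\cite[proof of Lemma~1]{Zhang} applied in the presence of a bottleneck; see
also~\cite[Proposition~9]{Trager}. Eliminating one factor by least squares goes
back at least to~\cite{Baldi}. Rotations toward leading eigenvectors appear
in~\cite{Venturi,Lejay}, and the comparison through principal angles used below is
that of Alimisis \& Vandereycken~\cite[Proposition~8]{Alimisis}; see
also~\cite{ElHanchi}. Acting on the two outer layers at maximal rank is
standard~\cite{Zhang}. The simplification comes from two changes. First, the
kernel perturbations are performed all at once, along a polynomial curve. One
leading coefficient then replaces the induction over the layers, and an argument
by contradiction becomes an arc that lowers the loss and raises the rank. Second,
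the least squares step and all the rotations are merged into a single motion,
along which the loss is known in closed form.

The construction gives no rate for gradient descent. Its second half is specific
to the quadratic loss, as it has to be, since other convex losses may have
spurious local minima~\cite{Trager}.

\textbf{Outline.} Section~\ref{sec:paths} presents an example, fixes the notation
and removes the input matrix. Section~\ref{sec:rank} raises the rank of the
product up to the smallest width. Section~\ref{sec:minimum} reaches the global
minimum from there and concludes.

\section{Introducing Descent Paths}
\label{sec:paths}

\subsection{A Guiding Example}
\label{sec:example}

The difficulty caused by depth is already visible in a small configuration,
recalled from Nouiehed \& Razaviyayn~\cite{Nouiehed}. Let $(e_1,e_2)$ be the
canonical basis of~$\RR^2$. For three layers $u\in\RR^2$, $s\in\RR$ and $w^\top$
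with $w\in\RR^2$, consider the loss
\[
  \frac12\normF{e_2e_2^\top-u\,s\,w^\top}^2
  =\frac12-s\,u_2w_2+\frac{s^2}{2}\norm{u}^2\norm{w}^2 .
\]
The point $(u,s,w)=(e_1,0,e_1)$ is critical. In the space of products, the loss
decreases along $t\mapsto t^2e_2e_2^\top$, $t\in[0,1]$, which is the
rank-increasing path used in~\cite{Lejay}. However, no continuous path of weights
starting at $(e_1,0,e_1)$ has this product, since $u$ would be a multiple of $e_2$
for all $t>0$. Passing from products to weights therefore requires an argument.

A way out is to turn the outer layers first, and to open the middle layer much
more slowly. With $u=w=e_1+te_2$ and $s=t^3$, the loss equals
$\frac12-t^5+\frac12t^6(1+t^2)^2$, which decreases strictly for small $t\geq0$.
Proposition~\ref{prop:rank} is the general form of this curve.

\subsection{Formal Setting}

The notation follows~\cite{Lejay}. Write $\cM(m,m')$ for the real $m\times m'$
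matrices, $\normF{\cdot}$ for the Frobenius norm, and $\Range Z$ and $\Row Z$ for
the column and row spaces of~$Z$. Fix a depth $p\geq1$, widths
$d_0,\dotsc,d_p\geq1$, and arbitrary data $X\in\cM(n,d_0)$ and $Y\in\cM(n,d_p)$.
The loss of the weights $\bV=(V_1,\dotsc,V_p)$, where $V_j\in\cM(d_{j-1},d_j)$, is
\[
  \fG(\bV):=\fF(V_1\dotsb V_p)
  \quad\text{with}\quad
  \fF(Z):=\frac12\normF{Y-XZ}^2 .
\]

\begin{definition}
A \emph{descent path} is a continuous path of weights along which $\fG$ is
strictly decreasing. The loss has the \emph{descent property} if every $\bV$ that
is not a global minimizer is joined to a global minimizer by a descent path. A
\emph{saddle point} is a critical point that is neither a local minimizer nor a
local maximizer.
\end{definition}

The usual whitening of the input preserves the descent property.

\begin{lemma}
\label{lem:white}
If the descent property holds whenever $X$ is an identity matrix, then it holds
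for every $X$.
\end{lemma}

\begin{proof}
If $X=0$, then $\fG$ is constant and there is nothing to prove. Otherwise, write
$X=QT$, where $Q$ has orthonormal columns and $T$ has full row rank. Then
\[
  \normF{Y-XZ}^2=\normF{Y-QQ^\top Y}^2+\normF{Q^\top Y-TZ}^2 .
\]
Up to an additive constant, $\fG$ is thus a loss with identity input, composed
with the linear surjection $L\bV:=(TV_1,V_2,\dotsc,V_p)$. If $L'$ is a linear right
inverse of $L$, any path $\gamma$ starting at $L\bV$ is the image under $L$ of the
path $\bV+L'(\gamma-L\bV)$, which starts at~$\bV$.
\end{proof}

Until Section~\ref{sec:conclusion}, $X=\Id$. The smallest width
$r:=\min(d_0,\dotsc,d_p)$ bounds the rank of every product $V_1\dotsb V_p$.

\section{Reduction to a Product of Maximal Rank}
\label{sec:rank}

When the product has rank less than $r$, the last layers have unused directions.
Proposition~\ref{prop:rank} chains them together so as to add a rank-one term to
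the product. As in Section~\ref{sec:example}, a parameter $t$ turns this term and a
parameter $s$ sets its size.

\begin{proposition}
\label{prop:rank}
Let $Z=V_1\dotsb V_p$ satisfy $\rk Z<r$ and $Z\neq Y$. Then a descent path joins
$\bV$ to weights whose product has rank $\rk Z+1$.
\end{proposition}

\begin{proof}
Set $R:=Y-Z$, $A_0:=\Id$ and $A_j:=V_1\dotsb V_j$. Let $k\in\{1,\dotsc,p\}$ be the
first index such that $\rk A_k<r$. Choose
\begin{enumerate}[label=\textnormal{(\roman*)},noitemsep]
\item a unit vector $a_0=A_{k-1}x$ with $a_0^\top Z=0$, which exists as
  $\rk A_{k-1}>\rk Z$;
\item for $k\leq j<p$, a unit vector $y_j\in\ker A_j$, which exists as
  $\rk A_j<r\leq d_j$;
\item a vector $y_p\in\RR^{d_p}$ outside the two proper subspaces $\ker R$ and
  $\Row Z$.
\end{enumerate}
Keep $\widetilde V_j:=V_j$ for $j<k$, and set
\[
  \widetilde V_k:=V_k+s\,x\,y_k^\top,
  \qquad
  \widetilde V_j:=V_j+t\,y_{j-1}y_j^\top\quad\text{for } j>k .
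\]
Since $A_{k-1}\widetilde V_k=A_k+s\,a_0y_k^\top$ and $A_{j-1}\widetilde V_j=A_j$ for
$j>k$,
\[
  \widetilde V_1\dotsb\widetilde V_p=Z+s\,a_0\,b(t)^\top,
  \quad\text{where}\quad
  b(t)^\top:=y_k^\top\widetilde V_{k+1}\dotsb\widetilde V_p .
\]
The vector $b(t)$ is a polynomial in $t$ with leading term $t^{p-k}y_p$ (if $k=p$,
then $b(t)=y_p$). Now multiply the first layer on the left by
$\Id+tRy_pa_0^\top$. By~(i), the product becomes
\[
  Z+s\,a(t)\,b(t)^\top,
  \quad\text{where}\quad a(t):=a_0+tRy_p .
\]

The polynomial $h(t):=a(t)^\top R\,b(t)$ is not zero, because its leading
coefficient is $\norm{Ry_p}^2$. Taking $s:=t\,h(t)$ gives a polynomial path of
weights $\bV(t)$ with $\bV(0)=\bV$, and expanding
$\frac12\normF{R-s\,a(t)b(t)^\top}^2$ yields
\begin{equation}
\label{eq:arc}
  \fG(\bV(t))-\fG(\bV)
  =-t\,h(t)^2\Bigl(1-\frac t2\norm{a(t)}^2\norm{b(t)}^2\Bigr).
\end{equation}
The term of lowest degree of this polynomial is $-ct^m$ for some $c>0$ and
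$m\geq1$. Its derivative is therefore negative on some interval
$(0,\varepsilon]$.

Finally, $a(t)$ has the coefficient $a_0\notin\Range Z$, and $b(t)$ has the
coefficient $y_p\notin\Row Z$. For all but finitely many $t$, it follows that
$a(t)\notin\Range Z$, $b(t)\notin\Row Z$ and $s\neq0$, so that
$Z+s\,a(t)b(t)^\top$ has rank $\rk Z+1$. Stop the path at such a
$t\in(0,\varepsilon]$.
\end{proof}

\section{Reaching the Minimum through Principal Angles}
\label{sec:minimum}

\subsection{A Single Path for the Rank-Constrained Problem}

Denote by $\lambda_1\geq\dotsb\geq\lambda_{d_p}\geq0$ the eigenvalues of
$\Sigma:=Y^\top Y$. Let $\cE$ be the span of orthonormal eigenvectors associated
with $\lambda_1,\dotsc,\lambda_r$, and set
\[
  \fF_\star:=\frac12\bigl(\normF{Y}^2-\lambda_1-\dotsb-\lambda_r\bigr).
\]
Proposition~\ref{prop:rotation} rotates the row space of a matrix into $\cE$ while
removing its least squares error. Corollary~\ref{cor:maximal} carries this motion
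over to the weights when the rank is maximal.

\begin{proposition}
\label{prop:rotation}
Let $Z\in\cM(d_0,d_p)$ have rank at most $r$. There are continuous paths
$U(t)\in\cM(d_0,r)$ and $W(t)\in\cM(d_p,r)$, $t\in[0,1]$, such that
$U(1)W(1)^\top=Z$ and
\begin{equation}
\label{eq:rotation}
  \fF\bigl(U(t)W(t)^\top\bigr)
  =\fF_\star+\frac12\,\delta_0t^2+\frac12\sum_{i=1}^r\delta_i\sin^2(t\theta_i)
\end{equation}
for some $\delta_0,\dotsc,\delta_r\geq0$ and $\theta_1,\dotsc,\theta_r\in[0,\pi/2]$.
In particular, $\fF(Z)\geq\fF_\star$.
\end{proposition}

\begin{proof}
Let $\cS\subseteq\RR^{d_p}$ be an $r$-dimensional subspace containing $\Row Z$.
Take orthonormal bases of $\cE$ and $\cS$, and apply the singular value
decomposition to the matrix of their inner products. This gives orthonormal bases
$(v_i)$ of $\cE$ and $(w_i)$ of $\cS$ with $v_j^\top w_i=0$ for $j\neq i$ and
$v_i^\top w_i=\cos\theta_i$, where $\theta_i\in[0,\pi/2]$. Hence
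$w_i=\cos(\theta_i)v_i+\sin(\theta_i)q_i$, where $q_i$ is a unit vector of
$\cE^\perp$ if $\theta_i>0$, and $q_i:=0$ otherwise. The $q_i$ are pairwise
orthogonal because the $w_i$ are. The matrix $W(t)$ with columns
\[
  w_i(t):=\cos(t\theta_i)\,v_i+\sin(t\theta_i)\,q_i
\]
thus satisfies $W(t)^\top W(t)=\Id$. Set
\[
  U(t):=YW(t)+tD\quad\text{with}\quad D:=(Z-Y)W(1).
\]
Then $U(1)W(1)^\top=ZW(1)W(1)^\top=Z$, and completing the square gives
\[
  \normF{Y-U(t)W(t)^\top}^2=\normF{Y}^2-\normF{YW(t)}^2+t^2\normF{D}^2 .
\]
As $\Sigma$ leaves $\cE$ invariant, $q_i^\top\Sigma v_i=0$, so that
\[
  \norm{Yw_i(t)}^2=\norm{Yv_i}^2-\delta_i\sin^2(t\theta_i)
  \quad\text{with}\quad
  \delta_i:=\norm{Yv_i}^2-\norm{Yq_i}^2 .
\]
By the choice of $\cE$, $\norm{Yv_i}^2\geq\lambda_r\geq\norm{Yq_i}^2$ and
$\sum_i\norm{Yv_i}^2=\lambda_1+\dotsb+\lambda_r$. Summing over $i$
proves~\eqref{eq:rotation} with $\delta_0:=\normF{D}^2$.
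\end{proof}

\begin{corollary}
\label{cor:maximal}
If $Z=V_1\dotsb V_p$ has rank $r$ and $\bV$ is not a global minimizer, then a
descent path joins $\bV$ to a global minimizer.
\end{corollary}

\begin{proof}
Since $Z=U(1)W(1)^\top$ has rank $r$, the matrices $U(1)$ and $W(1)$ have left
inverses $U^+$ and $W^+$. Set
\[
  M(t):=\Id+\bigl(U(t)-U(1)\bigr)U^+,
  \qquad
  N(t):=\Id+\bigl(W(t)-W(1)\bigr)W^+ .
\]
Multiply the first layer on the left by $M(t)$ and the last layer on the right
by~$N(t)^\top$. The resulting weights equal $\bV$ at $t=1$, and their product is
$M(t)ZN(t)^\top=U(t)W(t)^\top$.

By Proposition~\ref{prop:rotation}, $\fG\geq\fF_\star$ everywhere, so the weights
at $t=0$ form a global minimizer. Each term added to $\fF_\star$
in~\eqref{eq:rotation} is either identically zero or strictly increasing on
$[0,1]$. They are not all zero, since $\fG(\bV)>\fF_\star$. Letting $t$ run from $1$
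to $0$ gives the descent path.
\end{proof}

\subsection{Minima and Saddle Points of the Loss}
\label{sec:conclusion}

The input matrix is again arbitrary. Theorem~\ref{thm:main} follows by
concatenating the above paths. It contains~\cite[Theorem~3]{Lejay}, whether
``decreasing'' is read there in the weak or in the strict sense, together with the
absence of maxima~\cite[Lemma~2]{Lejay}.

\begin{theorem}
\label{thm:main}
For all data $X$ and $Y$, any depth and any widths, the following hold.
\begin{enumerate}[label=\textnormal{(\roman*)},noitemsep]
\item Every point that is not a global minimizer of $\fG$ is joined to a global
  minimizer by a continuous path along which $\fG$ is strictly decreasing.
\item If $\fG$ is not constant, it has no local maximizer.
\end{enumerate}
In particular, every critical point that is not a global minimizer is a saddle
point, and a strictly decreasing path leads from it to a global minimizer.
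\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:white}, assume that $X=\Id$. Weights that are not a global
minimizer have a product different from $Y$. Proposition~\ref{prop:rank} can thus be
applied repeatedly until, after at most $r$ steps, either a global minimizer is
reached or the product has rank~$r$. If a global minimizer has not been reached,
Corollary~\ref{cor:maximal} completes the path.

(ii) The function $\fG$ is convex in each single entry of the weights, and a convex
function that attains its maximum on an open interval is constant there. If $\bV$
maximizes $\fG$ over an open cube around $\bV$, changing one entry at a time shows
that $\fG$ is constant on this cube. Being a polynomial, $\fG$ is then constant.

Finally, if a critical point is not a global minimizer, then it is not a local
minimizer by~(i). Moreover, $\fG$ is then not constant, so the point is not a local
maximizer by~(ii).
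\end{proof}

\end{document}
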